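# Limits of LOCO: Trading Rounds for Bits in Feature-Distributed Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** LOCO approximates the ridge regression coefficients after one round of communication whose total size does not grow with the number $K$ of workers. We show that no method can extend this guarantee to the ridge objective. With $n$ observations and a balanced partition of the features, approximating the objective within a constant factor in a fixed number $t$ of rounds takes $n^2K^{1/t}$ bits, up to logarithmic factors. The lower bound allows arbitrary messages and unlimited local computation, and an algorithm built from LOCO's projections matches it. We also determine the dependence on the accuracy and on the regularization. In particular, one cheap round gives either accurate coefficients or accurate fitted values, but obtaining both costs almost as much as sending every worker's Gram matrix.

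## 1 Introduction

When a regression problem has far more features than observations, it is natural to give each worker a block of columns. LOCO (Heinze et al., 2014) shows how little such workers need to exchange. Each broadcasts one random projection of its block, solves a local ridge problem and returns its own coefficients. For $n$ observations, about $n$ random features suffice in total. The communication is then $\tilde O(n^2)$, with no factor for the number of workers.

The guarantees for LOCO and its successor Dual-LOCO (Heinze et al., 2016) concern the coefficients. The experiments of Heinze et al. (2014) hint that the fit behaves differently. LOCO recovers the coefficients well but has a visibly larger training error than an iterative solver. Regressing on random features and projecting the solution back up predicts well but gives poor coefficients. The authors themselves remark on a tension between the two kinds of accuracy. This leaves two questions: (1) can a better method obtain both from the same communication, and (2) if not, how many more bits or rounds are needed?

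In this work we answer both questions. The excess ridge objective is the sum of the two errors, so we measure accuracy by it. Let $\kappa$ bound the ratio of the squared spectral norm of the design to the ridge penalty. In the ranges specified in §5, the best relative excess attainable by $K$ workers with $t$ rounds and $bn^2$ bits is
$$
\frac{\min\{K,\kappa\}}{b^{\,t}},
$$
up to a polylogarithmic factor per round. Under weak regularization, a factor-two approximation thus costs about $n^2K$ bits in one round, $n^2\sqrt K$ in two rounds and $n^2K^{1/3}$ in three.

**Outline and Contribution.** In §2 we review earlier work, and in §3 we define the communication model. In §4 we give an algorithm whose error does not grow with $\kappa$. In §5 we state our main result, a matching lower bound for all protocols, and derive the conflict between coefficients and fit. We also show that the one-round obstruction survives a random partition of the features. All proofs are in the Supplementary Information.

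## 2 Related work

**Random projections for ridge regression.** Zhang et al. (2013) showed that projecting a compressed solution back up gives poor coefficients, and that mapping back the dual solution gives good ones. They, Chowdhury et al. (2018) and Kacham and Woodruff (2022) also analyze iterative versions. With $\tilde O(bn)$ random features, $t$ iterations give relative excess $O(\kappa/b^t)$.

The closest lower bound to ours is also due to Kacham and Woodruff (2022). They show that excess $\varepsilon$ requires $\Omega(n\kappa/\varepsilon)$ random features. Their result concerns one iteration of one particular estimator, applied to a non-dilating oblivious sketch. It does not restrict other estimators, data-dependent messages or further rounds.

**Lower bounds for distributed features.** Chen et al. (2016) bound the number of rounds for algorithms whose iterates satisfy a span condition. Chen and Zhang (2026) show that sparse regression at the statistical rate takes $\Theta(Kn\log n)$ bits under unrestricted interaction. Neither gives a trade-off between rounds and bits.

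**Lower bounds for distributed samples.** Arjevani and Shamir (2015) prove a quadratic bit bound for one round, and bounds for several rounds under a structural assumption. Vempala et al. (2020) and Ghadiri et al. (2024) study the total bit cost of regression. Trade-offs with exponent $1/t$ are known for linear programming (Assadi et al., 2019), where the base is the number of constraints. We know of no earlier lower bound for ridge regression in which the number of workers plays this role.

**Techniques.** We use the standard rectangle property of protocols, and the progress of one step per round is in the spirit of pointer chasing (Nisan and Wigderson, 1993). Controlling a conditional covariance by revealing a Gaussian-noise observation is an idea from stochastic localization (Eldan, 2020), in the form given by El Alaoui and Montanari (2022).

## 3 Problem Setting and Notation

Given $X\in\mathbb R^{n\times p}$, $Y\in\mathbb R^n$ and $\lambda>0$, ridge regression minimizes
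$$
L(\beta)=\|Y-X\beta\|^2+\lambda\|\beta\|^2 .
$$
Put $A=XX^\top+\lambda I$ and $\alpha=A^{-1}Y$. The minimizer is $\beta^{\rm rr}=X^\top\alpha$, its residual is $\lambda\alpha$, and the minimum is $L^*=\lambda Y^\top A^{-1}Y$. Moreover,
$$
L(\beta)-L^*=\|X(\beta-\beta^{\rm rr})\|^2+\lambda\|\beta-\beta^{\rm rr}\|^2. \tag{1}
$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_A^2=v^\top Av$, and $\log=\log_2$. The letter $C$ denotes absolute constants that may change from line to line. Throughout, $2\le K\le n$ and $n$ exceeds an absolute constant.

**Feature-distributed protocols.** Write $X=[X_1,\dots,X_K]$. Worker $k$ holds $X_k$, and all workers know $Y$ and $\lambda$.

**Definition 1.** In each of the $t$ rounds of a *$(t,b)$-protocol*, all workers simultaneously broadcast bit strings. A message may be any measurable function of the sender's data, earlier messages and shared randomness. On every input, the total length over all workers and rounds is at most $bn^2$. Afterwards worker $k$ returns $\hat\beta_k$, and the output is $\hat\beta=(\hat\beta_1,\dots,\hat\beta_K)$.

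Returning the coefficients is free. Point-to-point messages and a coordinating master can be simulated in this model, so our lower bounds cover them. LOCO, with its projections written to finite precision, is a one-round protocol.

## 4 Algorithm

Algorithm 1 uses LOCO's concatenated projections as a preconditioner. It offers two outputs from the same messages.

> **Algorithm 1.** *Input:* data $X,Y$, penalty $\lambda$, rounds $t$, accuracy $\rho\in(0,1/2]$.
>
> 1. In round 1, worker $k$ broadcasts a rounded copy $\tilde X_k$ of $X_k\Pi_k$. All workers form $\tilde A=\lambda I+\sum_k\tilde X_k\tilde X_k^\top$ and set $\alpha_0=q_1=0$.
> 2. In round $j\ge2$, worker $k$ broadcasts a rounded copy of $X_kX_k^\top\alpha_{j-1}$. Let $q_j$ be the sum of these messages.
> 3. After each round $j$, all workers compute $\alpha_j=\alpha_{j-1}+\tilde A^{-1}(Y-\lambda\alpha_{j-1}-q_j)$.
> 4. Worker $k$ returns one of
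> $$\hat\beta^{\rm dual}_k=X_k^\top\alpha_t,\qquad \hat\beta^{\rm lift}_k=X_k^\top\alpha_{t-1}+\Pi_k\tilde X_k^\top(\alpha_t-\alpha_{t-1}).$$

**Step 1.** Each worker expresses its block in an orthonormal basis of its row space and pads it with zero columns. We may thus assume that every block has $\tau$ columns, where $\tau\in[n,2n)$ is a power of two. Mapping the coefficients back preserves the fit and does not increase the coefficient error.

The projection is a subsampled randomized Hadamard transform, $\Pi_k=\sqrt{\tau/s}\,\mathbf D_k\mathbf H\mathbf S_k$. Here $\mathbf D_k$ is diagonal with independent random signs and $\mathbf H$ is the normalized Hadamard matrix. The matrix $\mathbf S_k$ independently selects one uniform column from each of $s$ equal groups. We take $s$ to be the smallest power of two above $Cn\log^2n/(K\rho^2)$, or $\tau$ if that is smaller.

**Steps 2 & 3.** These steps are the known sketch-preconditioned iteration of §2.

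**Step 4.** For $t=1$, the two outputs are the dual random projection estimate and the up-projected estimate. For $t>1$, the lifted output up-projects only the last, small correction. Chowdhury et al. (2020) use a similar correction to restore feasibility in interior point methods.

**Communication cost.** Let $\kappa\ge1$ be a known bound on $\|X\|^2/\lambda$, and choose units with $\lambda=\|Y\|=1$. Put $\eta=\rho^t/(100\kappa)$. Every transmitted number is clipped to $[-2n\kappa,2n\kappa]$ and rounded to a multiple of $\eta/(2n^2)$. In total, the workers send
$$
O\big(n^2\min\{K,\rho^{-2}\log^2n\}+tKn\big)
$$
numbers of $O(\log(n\kappa)+t\log(1/\rho))$ bits each.

## 5 Analysis

Giving all blocks projections of equal size is appropriate when no block dominates. We formalize this as follows.

**Assumption 1.** (A1) $\|X\|^2\le\kappa\lambda$. (A2) $\operatorname{tr}\big(X_k^\top(XX^\top)^+X_k\big)\le 8n/K$ for every $k$.

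Condition (A2) says that the leverage scores are balanced across workers. If features are assigned independently and uniformly, a Chernoff bound shows that it fails with probability at most $K2^{-8n/K}$, for any design.

We now state the main result.

**Theorem 1.** *For every $\kappa\ge1$ there are $Y$, $\lambda$ and a distribution on $X$ with the following property. For all $t,b\ge1$ and every $(t,b)$-protocol, with probability at least $0.9$, Assumption 1 holds and*
$$
\frac{L(\hat\beta)}{L^*}\ \ge\ \frac{\min\{K,\kappa\}}{(Cb\log^{15}K)^t}. \tag{2}
$$
*If in addition $\min\{\kappa,K/b\}\ge(\log n)^{Ct}$, then with the same probability we also have*
$$
\frac{L(\hat\beta)-L^*}{L^*}\ \ge\ \frac{\min\{K,\kappa\}}{(b\log^{C}n)^t}. \tag{3}
$$

The hard designs are well conditioned: they satisfy $\frac K4I\preceq XX^\top\preceq KI$. The next theorem shows that the bounds are nearly attained.

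**Theorem 2.** *Under Assumption 1, with probability at least $0.99$, Algorithm 1 satisfies $\|\alpha_j-\alpha\|_A\le\rho^j\|\alpha\|_A$ for all $j\le t$, and*
$$
\begin{aligned}
\lambda\|\hat\beta^{\rm dual}-\beta^{\rm rr}\|^2&\le\rho^{2t}L^*, & L(\hat\beta^{\rm dual})-L^*&\le2\kappa\rho^{2t}L^*,\\
\|X(\hat\beta^{\rm lift}-\beta^{\rm rr})\|^2&\le4\rho^{2t}L^*, & L(\hat\beta^{\rm lift})-L^*&\le22K\rho^{2t}L^*.
\end{aligned}
$$

Combining (3) with the choice $\rho^{-2}=\max\{4,(22\min\{K,\kappa\}/\varepsilon)^{1/t}\}$ gives the communication complexity.

**Corollary 3.** *Fix $t\ge1$ and $\delta>0$. Suppose that $K,\kappa\ge n^\delta$, that $\kappa\le n^{1/\delta}$ and that $n^{-1/\delta}\le\varepsilon\le1$. Consider $t$-round protocols that achieve $L(\hat\beta)\le(1+\varepsilon)L^*$ with probability $2/3$ on every instance satisfying Assumption 1. Up to factors polylogarithmic in $n$, the least number of bits they need is*
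$$
n^2\min\Big\{K,\ \big(\min\{K,\kappa\}/\varepsilon\big)^{1/t}\Big\}.
$$

Bound (2) also allows $t$ to grow. If $K\ge n^\delta$ and $K\le\kappa\le n^{1/\delta}$, a factor-two approximation within LOCO's budget of $\tilde O(n^2)$ bits takes $\Theta(\log n/\log\log n)$ rounds.

We next separate the two errors in (1). Define
$$
e_{\rm coef}=\frac{\|\hat\beta-\beta^{\rm rr}\|}{\|\beta^{\rm rr}\|},\qquad e_{\rm fit}=\frac{\|X(\hat\beta-\beta^{\rm rr})\|}{\|X\beta^{\rm rr}\|}.
$$
The zero vector has both errors equal to one.

**Corollary 4.** *Let $K\ge16$ be a power of two. There is a distribution on instances, satisfying Assumption 1 with $\kappa=K^2$ with probability at least $0.99$, for which each statement below holds with probability at least $0.9$.*

*(a) For $t=1$, the dual output has $e_{\rm coef}\le2\rho$ and the lifted output has $e_{\rm fit}\le2\rho$.*

*(b) For any given $(t,b)$-protocol with $t,b\ge1$, if $\min\{e_{\rm coef},e_{\rm fit}\}\le1/4$, then*
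$$
\big(1+\max\{e_{\rm coef},e_{\rm fit}\}\big)^2\ge \frac{K}{(Cb\log^{15}K)^t}.
$$

With one round and $\tilde O(n^2)$ bits, an estimate that is accurate in either sense is therefore about $\sqrt K$ times worse than the zero vector in the other.

Theorem 1 uses a prescribed partition. LOCO allows this, but its default is a random partition. For one round, that choice does not help.

**Theorem 5.** *Let $16\le K\le\sqrt n$ and $b\ge1$. There is a distribution on instances with $n+1$ observations such that the following holds under a uniformly random partition into equal blocks. For every one-round protocol with $bn^2$ bits, with probability at least $0.9$,*
$$
L(\hat\beta)/L^*\ge K/(Cb\log^4K).
$$

## 6 Discussion

LOCO's cost can be independent of $K$ because it targets only the coefficients. Once the fit is also required, a factor $K^{1/t}$ is unavoidable under weak regularization. LOCO's own projections, followed by a short iteration, attain this limit.

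Our bounds are worst-case and concern the training objective, so they do not contradict the good test errors reported for LOCO. The logarithmic factors are large, and we have not optimized them. We charge for every uploaded bit, including in the variant of LOCO that sums its projections. Two questions remain open: whether the upper bound holds without (A2), and whether a random partition lowers the cost when $t\ge2$.

---

# Supplementary Information

## SI.1 Data generation

For Theorem 1 we may assume $K=2^h$. Otherwise use the largest power of two below $K$ and give zero blocks to the remaining workers. Their messages can be simulated and their coefficients only increase $L$. The constant 8 in (A2) allows for this reduction.

The *nodes* are the binary strings of lengths $1,\dots,h$, and the workers are the $K$ leaves. Write $a\le c$ if $a$ is a prefix of $c$. The *subtree* of $c$ is $\{a:a\ge c\}$. The sibling of $c$ is $\bar c$ and its parent is $c^-$.

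Put $u=\lfloor n/(800h)\rfloor$. Let $\gamma$ be the standard Gaussian law on $\mathbb R^{n\times u}$, and let $\gamma'$ be $\gamma$ conditioned on $\|G\|\le2\sqrt n$. By Fact 1 in §SI.3, $d\gamma'/d\gamma\le2$ whenever $u\le n/4$. The data are generated as follows.

1. Draw an independent $G_c\sim\gamma'$ for every node $c$.
2. Let $X_k\in\mathbb R^{n\times n}$ be the orthogonal projector onto $\{x:G_c^\top x=0\text{ for all }c\le k\}$.
3. Let $Y$ be a fixed unit vector. Put $\kappa_0=\min\{K,\kappa\}$ and $\lambda=K/\kappa_0\in[1,K]$.

We always have $XX^\top=\sum_kX_k\preceq KI$, so (A1) holds.

**Lemma 6.** *With probability at least $0.99$, $XX^\top\succeq\frac K4I$. On this event every block has leverage at most $4n/K$, and $L^*\le4/\kappa_0$.*

*Proof.* Pair each leaf $k$ in the left half of the tree with a leaf $k'$ in the right half. Their paths are disjoint. Let $W_k=[G_c]_{c\le k}$, so that $[W_k,W_{k'}]$ has at most $n/400$ columns.

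Under the unconditioned Gaussian law, Fact 1 places the singular values of all these paired matrices in $[0.9\sqrt n,1.1\sqrt n]$ with probability at least $1-Ke^{-n/800}$. This event implies all the conditioning events, so conditioning only raises its probability. On it,
$$
(I-X_k)+(I-X_{k'})\preceq\frac{W_kW_k^\top+W_{k'}W_{k'}^\top}{0.81n}\preceq\tfrac32I .
$$
Summing over the $K/2$ pairs proves the first claim. The other two follow directly. ∎

## SI.2 Proofs of main results

**Proof roadmap.** The intuition is as follows. Workers below $c$ cannot move the fit along $G_c$, so their contribution misses its target by a vector that only they know. Other workers can correct this miss one round later, but their correction creates a new miss. The budget pays for publishing $G_c$ at only about $b$ nodes, and so the squared miss shrinks by only about $b$ per round.

To handle arbitrary messages we construct a dual certificate. Lemma 7 splits a vector arriving at a node into a part that outsiders cannot predict and a smaller part that is passed to the children. We apply it throughout the tree after every round. Lemma 10 shows that the certificate grows by about $b$ per round, and Lemmas 11 and 12 turn this into inequalities for the output.

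### SI.2.1 Lower bounds

**Lemma 7 (One node).** *Let $1\le u\le n/4$ and $N\ge1$. Let $G$ have a law $\mu$ supported on $\{\|G\|\le2\sqrt n\}$, and put $\Delta=\mathrm{KL}(\mu\|\gamma)$. Let $\Xi=(\Xi_1,\dots,\Xi_N)$ be independent draws from $\gamma$, independent of $G$. There are $n\times n$ matrices $T$ and $Z$, measurable functions of $(\mu,G,\Xi)$ with $\|T\|\le1$ and $\|Z\|\le N$, such that:*

*(i) $\langle x,f+Zf\rangle=\langle x,Tf\rangle$ for all $f$ and all $x$ with $G^\top x=0$;*

*(ii) $\mathbb EZ=0$, and $\mathbb E[Zff^\top Z^\top]\preceq\frac\nu n\|f\|^2I$ for every fixed $f$, where $\nu=N^3(1+Nu/n)$;*

*(iii) the number $r$ of singular values of $T$ above $e^{-Nu/(32n)}$ satisfies $\mathbb Er\le5N\Delta/u$.*

*Proof.* Define
$$
Q=\frac{GG^\top}{4n},\qquad \Omega_i=G+\sqrt N\,\Xi_i,\qquad Q_i=\mathbb E[Q\mid\Omega_1,\dots,\Omega_i].
$$
Both $Q$ and $Q_i$ lie between $0$ and $I$. Set
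$$
T_0=I,\qquad T_i=(I-Q_i)T_{i-1},\qquad T=T_N,\qquad Z=\sum_{i=1}^N(Q-Q_i)T_{i-1}.
$$
The norm bounds are immediate. Since $I-T=\sum_iQ_iT_{i-1}$, we have $I+Z-T=Q\sum_iT_{i-1}$, which gives (i).

For (ii), the $i$th term of $Z$ has mean zero given $\Omega_{\le i}$. Fix a unit vector $\theta$ and put $v=T_{i-1}f$, a function of $\Omega_{<i}$. Conditional expectation minimizes squared error, so
$$
\mathbb E\langle\theta,(Q-Q_i)v\rangle^2\le\mathbb E\langle\theta,(\hat Q-Q)v\rangle^2,\qquad \hat Q=\frac{\Omega_i\Omega_i^\top-NuI}{4n}.
$$
Here
$$
4n(\hat Q-Q)=\sqrt N(\Xi_iG^\top+G\Xi_i^\top)+N(\Xi_i\Xi_i^\top-uI).
$$
Given $(G,v)$, the two terms, paired with $\theta$ and $v$, are centered and uncorrelated. Their variances are at most $16Nn\|v\|^2$ and $2N^2u\|v\|^2$. The $i$th term therefore has second moment at most $\frac Nn(1+\frac{Nu}n)\|f\|^2$. Minkowski's inequality gives (ii).

For (iii), let $P_i$ project onto the eigenspaces of $Q_i$ with eigenvalue below $u/(32n)$, and let $r_i$ be its rank. Then
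$$
\mathbb E\big[\|P_iG\|_F^2\mid\Omega_{\le i}\big]=4n\operatorname{tr}(P_iQ_i)\le r_iu/8.
$$
Let $\mu_i$ and $\gamma_i$ be the posterior laws of $G$ given $\Omega_{\le i}$ under the priors $\mu$ and $\gamma$. The law $\gamma_i$ is Gaussian with covariance $\frac N{N+i}I\succeq\frac12I$. Whatever its mean, it satisfies $\mathbb E_{\gamma_i}e^{-\|P_iG\|_F^2}\le2^{-r_iu/2}$. By Fact 2,
$$
\mathrm{KL}(\mu_i\|\gamma_i)\ge r_iu\big(\tfrac{\ln2}2-\tfrac18\big)\ge r_iu/5 .
$$
The chain rule gives $\mathbb E\,\mathrm{KL}(\mu_i\|\gamma_i)\le\Delta$, so $\mathbb Er_i\le5\Delta/u$.

Finally, the subspace $\{f:P_iT_{i-1}f=0\text{ for all }i\}$ has codimension at most $\sum_ir_i$. On it, $\|Tf\|\le(1-\frac u{32n})^N\|f\|$. Hence $r\le\sum_ir_i$. ∎

For the tree we take $N=\lceil32n/u\rceil$. The threshold in (iii) is then below $1/2$, and
$$
N\le Ch,\qquad \nu\le Ch^3,\qquad N/u\le Ch^2/n. \tag{4}
$$

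Fix a $(t,b)$-protocol and fix its randomness. Through Lemma 11, assume $t\le h$. Attach to each node the variables $\xi_c=(G_c,\Xi_c^0,\dots,\Xi_c^t)$, where the $\Xi^j_c$ are independent copies of $\Xi$. Give worker $k$ the input $(\xi_c)_{c\le k}$, which determines $X_k$. We will add messages to the protocol, so the next lemma is stated for a general transcript.

**Lemma 8 (Conditioning on a transcript).** *Let $M_j$ be the transcript of $j$ rounds of a deterministic protocol on these inputs. Suppose that it takes at most $e^B$ values and does not involve the noise variables $\Xi^j_a$. Let $\mathcal O_c^j$ be the $\sigma$-field generated by $M_j$ and all $\xi_a$ outside the subtree of $c$. Let $\mu_c^j$ be the law of $G_c$ given $\mathcal O_c^j$, and put $\Delta_c^j=\mathrm{KL}(\mu_c^j\|\gamma)$. Then:*

*(a) $\mu_c^j$ is a function of $M_j$ and $(\xi_a)_{a<c}$;*

*(b) for $j\ge1$, it is also a function of $M_{j-1}$ and the $\xi_a$ with $a<c$ or $a\ge c$;*

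*(c) $\Xi_c^j$ is independent of $(\mathcal O_c^j,G_c)$;*

*(d) $\sum_c\Delta_c^j\le2K+\sum_{\ell=1}^hJ_\ell$, for random variables with $\mathbb Ee^{J_\ell}\le e^B$.*

*Proof.* Fix a transcript $m$. Let $\chi_k^m$ indicate that worker $k$ sends its messages in $m$ when shown the preceding rounds of $m$. This is a function of worker $k$'s input, and $\mathbf 1\{M_j=m\}=\prod_k\chi_k^m$.

The factors with $k\not\ge c$ do not involve the subtree of $c$. So, given $\mathcal O_c^j$ and on $\{M_j=m\}$, the variables in that subtree have density
$$
\frac1{\pi_c}\prod_{k\ge c}\chi^m_k
$$
relative to their prior. The normalizer $\pi_c$ is a function of $m$ and $(\xi_a)_{a<c}$, and is positive almost surely. Where it vanishes we set $\mu^j_c=\gamma'$. This proves (a).

The density involves round $j$ only through the messages of workers $k\ge c$. These are determined by $M_{j-1}$ and those workers' inputs, which proves (b). Part (c) holds because $M_j$ does not involve $\Xi^j_c$.

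For (d), we have $d\mu^j_c/d\gamma\le2/\pi_c$, so $\Delta_c^j\le\ln(2/\pi_c)$. Put $J_\ell=\sum_{|c|=\ell}\ln(1/\pi_c)$. The subtrees rooted at depth $\ell$ are independent. Hence $e^{-J_\ell}$ is the probability of the realized transcript given the variables at smaller depths. The expectation of its reciprocal is at most the number of transcripts. ∎

**The certificate.** We define stages $j=0,\dots,t$ and an extended transcript together, by induction. Let $M_0$ be empty. Given $M_j$, let $T_c^j,Z_c^j,r_c^j$ come from Lemma 7 applied to $(\mu_c^j,G_c,\Xi_c^j)$. Working down the tree, put
$$
f_c^j=g_c^j+T^j_{c^-}f^j_{c^-},\qquad z_c^j=Z_c^jf_c^j, \tag{5}
$$
omitting the parent term at depth one. Also put
$$
w_c^j=\sum_{a\ge\bar c}z_a^j .
$$

At stage zero, $g_c^0=Y$ at depth one and $g_c^0=0$ elsewhere. To pass to stage $j+1$, the leftmost worker below each node $c$ appends $z_c^j$, rounded to Euclidean error at most $K^{-3}$, to its message in round $j+1$. This defines $M_{j+1}$. Let $g_c^{j+1}$ be the sum of the rounded $z^j_a$ over $a\ge\bar c$. It is a function of $M_{j+1}$, and
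$$
\|g_c^{j+1}-w_c^j\|\le K^{-2}. \tag{6}
$$

By Lemma 8(a), $f_c^j$ is a function of $M_j$ and $(\xi_a)_{a<c}$, and $z_c^j$ is a function of $M_j$ and $(\xi_a)_{a\le c}$. The workers can therefore compute the added messages. The original protocol ignores them.

The added messages are cheap. By (5),
$$
\max_c\|f_c^{j+1}\|\le h\big(KN\max_c\|f_c^j\|+1\big).
$$
Since $t\le h$, all vectors in (5) have norm at most $e^{Ch^2}$. The added messages thus take at most $2Ktn\cdot C(h^2+\log n)\le Cn^2h^3$ bits, using $K\log n\le Cnh$. The original protocol has at most $2^{2bn^2+Kt}$ transcripts, allowing for variable message lengths. So Lemma 8 applies at every stage with
$$
B=Cbn^2h^3. \tag{7}
$$

Define the energies $\mathcal E_j=\sum_c\|f_c^j\|^2$ and $\mathcal E_j(a)=\sum_{c\ge a}\|f_c^j\|^2$. Note that $\sum_a\mathcal E_j(a)\le h\mathcal E_j$.

**Lemma 9 (Unpredictability).** *For every node $c$,*
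$$
\mathbb E\big[w_c^jw_c^{j\top}\mid\mathcal O^j_{\bar c}\big]\preceq\frac\nu n\,\mathbb E\big[\mathcal E_j(\bar c)\mid\mathcal O^j_{\bar c}\big]\,I .
$$

*Proof.* The vector $f_a^j$ is $\mathcal O_a^j$-measurable. By Lemmas 7(ii) and 8(c), given $\mathcal O_a^j$ the vector $z_a^j$ has mean zero and second moment at most $\frac\nu n\|f_a^j\|^2I$. For $a\ge\bar c$ we have $\mathcal O^j_{\bar c}\subseteq\mathcal O_a^j$. Of two distinct nodes, one lies outside the subtree of the other, say $a'\not\ge a$. Then $z_{a'}^j$ is $\mathcal O_a^j$-measurable, so all cross terms vanish. ∎

**Lemma 10 (Growth per round).** *There is $\Gamma=Cbh^{11}\ge4$ such that $1+\mathbb E\mathcal E_j\le C(\Gamma/2)^j$ for $0\le j\le t$.*

*Proof.* Fix $j$. For $a\le c$, define $R_{a,a}=I$ and $R_{c,a}=T^j_{c^-}R_{c^-,a}$. These matrices are contractions, and $f_c^j=\sum_{a\le c}R_{c,a}g_a^j$. Put $\Phi_a=\sum_{c\ge a}\|R_{c,a}\|_F^2$.

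For any contraction $R$ we have $\|T_c^jR\|_F^2\le\frac14\|R\|_F^2+r_c^j$. Each internal node has two children, so $\Phi_a\le n+\frac12\Phi_a+2\sum_{c\ge a}r_c^j$. That is,
$$
\Phi_a\le2n+4\sum_{c\ge a}r_c^j. \tag{8}
$$

At stage zero, $\mu_c^0=\gamma'$ and $\Delta_c^0\le\ln2$. The construction commutes with rotations of $\mathbb R^n$, so $\mathbb E\|R_{c,a}Y\|^2=\mathbb E\|R_{c,a}\|_F^2/n$. By (8), (4) and Lemma 7(iii),
$$
\mathbb E\mathcal E_0\le4+CKh^2/n^2\le C.
$$

Now let $j\ge1$. By Cauchy–Schwarz and (6),
$$
\mathcal E_j\le1+2h\sum_a\sum_{c\ge a}\|R_{c,a}w_a^{j-1}\|^2. \tag{9}
$$
By Lemma 8(b), each $R_{c,a}$ is a function of $M_{j-1}$ and variables outside the subtree of $\bar a$. It is therefore $\mathcal O_{\bar a}^{j-1}$-measurable. This is where we use that the messages of a round are simultaneous. Lemma 9 gives
$$
\mathbb E\sum_{c\ge a}\|R_{c,a}w_a^{j-1}\|^2\le\frac\nu n\,\mathbb E\big[\Phi_a\,\mathcal E_{j-1}(\bar a)\big].
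$$

For $c\ge a$, the energy $\mathcal E_{j-1}(\bar a)$ is $\mathcal O_c^j$-measurable, and $\mathbb E[r_c^j\mid\mathcal O_c^j]\le5N\Delta_c^j/u$. Insert (8) and sum over $a$ in (9) to obtain
$$
\mathbb E\mathcal E_j\le1+\frac{2h^2\nu}n\,\mathbb E\Big[\Big(2n+\frac{20N}u\sum_c\Delta_c^j\Big)\mathcal E_{j-1}\Big]. \tag{10}
$$

We have $\mathcal E_{j-1}\le e^{Ch^2}$, and $x_+\le e^x$ for every real $x$. Hence
$$
J_\ell\,\mathcal E_{j-1}\le(B+Ch^2)\,\mathcal E_{j-1}+e^{J_\ell-B}.
$$
By Lemma 8(d) and (7), it follows that
$$
\mathbb E\Big[\mathcal E_{j-1}\sum_c\Delta_c^j\Big]\le Cbn^2h^4\,\mathbb E\mathcal E_{j-1}+h .
$$
Substituting this and (4) in (10) gives $1+\mathbb E\mathcal E_j\le Cbh^{11}(1+\mathbb E\mathcal E_{j-1})$. ∎

For a coefficient vector $\beta$, let $x_c(\beta)=\sum_{k\ge c}X_k\beta_k$. Define
$$
\Lambda_{-1}(\beta)=\langle Y,X\beta\rangle,\qquad\Lambda_j(\beta)=\sum_c\langle x_c(\beta),w_c^j\rangle,\qquad S^j=\sum_cz_c^j .
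$$
Call a random $\beta$ *$j$-local* if each $\beta_k$ is a function of $M_j$ and worker $k$'s input. Put $D_j^2=C_0h^4\Gamma^j$ for a large absolute constant $C_0$. Then $\sum_{j\le t}D_j\le2D_t$.

**Lemma 11.** *For each $j$, choose at most two $j$-local vectors and one $M_j$-measurable vector $v_j\in\mathbb R^n$. With probability at least $0.99$, for all $0\le j\le t$:*

*(i) $|\Lambda_j(\beta)-\Lambda_{j-1}(\beta)-\langle X\beta,S^j\rangle|\le D_j\|\beta\|$ for all $\beta$;*

*(ii) $|\Lambda_j(\beta)|\le D_j\|\beta\|$ for the chosen $j$-local vectors;*

*(iii) $\|S^j\|\le D_j$ and $|\langle v_j,S^j\rangle|\le D_j\|v_j\|/\sqrt n$.*

*Proof.* For (i), the vector $x=X_k\beta_k$ is orthogonal to $G_c$ for all $c\le k$. Sum Lemma 7(i) along this path. By (5) the sum telescopes to
$$
\Big\langle x,\sum_{c\le k}(g_c^j+z_c^j)\Big\rangle=\langle x,T_k^jf_k^j\rangle .
$$
The path and its sibling subtrees partition the nodes, so $S^j=\sum_{c\le k}(z_c^j+w_c^j)$. Summing over $k$ gives
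$$
\langle X\beta,S^j\rangle=\sum_k\langle X_k\beta_k,T_k^jf_k^j\rangle+\Lambda_j(\beta)-\sum_c\langle x_c(\beta),g_c^j\rangle .
$$
The first sum is at most $\sqrt{\mathcal E_j}\|\beta\|$ in absolute value. The last sum equals $\Lambda_{-1}(\beta)$ when $j=0$. Otherwise, by (6), it is within $hK^{-3/2}\|\beta\|\le\|\beta\|$ of $\Lambda_{j-1}(\beta)$. So the left side of (i) is at most $(\sqrt{\mathcal E_j}+1)\|\beta\|$.

For (ii), $x_c(\beta)$ is $\mathcal O_{\bar c}^j$-measurable when $\beta$ is $j$-local. Let $\theta_c=x_c(\beta)/\|x_c(\beta)\|$, with $0/0=0$, and put $V=\sum_c\langle\theta_c,w_c^j\rangle^2$. Lemma 9 gives $\mathbb EV\le\nu h\,\mathbb E\mathcal E_j/n$. Also
$$
\sum_c\|x_c(\beta)\|^2\le\sum_{\ell=1}^h K2^{-\ell}\|\beta\|^2\le K\|\beta\|^2 .
$$
Thus $|\Lambda_j(\beta)|\le\sqrt{KV}\|\beta\|$, and $\mathbb E[KV]\le Ch^4\,\mathbb E\mathcal E_j$ because $K\le n$.

For (iii), $S^j$ is the sum of $w_c^j$ over the two nodes at depth one. By Lemma 9, both $\|S^j\|^2$ and $n\langle v_j,S^j\rangle^2/\|v_j\|^2$ have mean at most $2\nu\,\mathbb E\mathcal E_j$.

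By Lemma 10 and Markov's inequality, stage $j$ fails with probability at most $C2^{-j}/C_0$. A union bound completes the proof. ∎

**Lemma 12.** *Let $P=I-YY^\top$ and $D=6D_t$, so that $D^2\le(Cbh^{15})^t$. For every $(t,b)$-protocol, with probability at least $0.99$,*
$$
|\langle Y,X\hat\beta\rangle|\le D\big(\|\hat\beta\|+\|PX\hat\beta\|\big).
$$

*Proof.* If $D\ge\sqrt K$, the claim follows from $\|X\|\le\sqrt K$. Otherwise $t\le h$. Apply Lemma 11 with $v_j=Y$ and the $t$-local vector $\hat\beta$.

Write $X\hat\beta=\theta Y+PX\hat\beta$, where $\theta=\Lambda_{-1}(\hat\beta)$. Sum (i) over $j$ and use (ii) and (iii) to get
$$
|\theta|\le3D_t\|\hat\beta\|+2D_t\|PX\hat\beta\|+2D_t|\theta|/\sqrt n .
$$
The last term is at most $|\theta|/3$, which gives the claim. It holds for every value of the protocol's randomness, and hence for randomized protocols. ∎

**Proof of Theorem 1.** We work on the event of Lemma 6.

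*Bound (2).* With $\theta$ as above, Lemma 12 and $\lambda\ge1$ give
$$
1\le|1-\theta|+|\theta|\le D\big(|1-\theta|+\|PX\hat\beta\|+\|\hat\beta\|\big)\le D\sqrt{3L(\hat\beta)} .
$$
Since $L^*\le4/\kappa_0$, we get $L(\hat\beta)/L^*\ge\kappa_0/(12D^2)$.

*Bound (3).* Run Algorithm 1 in parallel with the protocol, using $\rho=1/(2\sqrt b)$ and $\kappa_0$ in place of $\kappa$. The hypothesis implies $t\le h$, and the combined protocol has at most $bn^2\log^6n$ bits. Build the certificate for the combined protocol. Then $\Gamma\le b\log^{18}n$, so
$$
D_j\rho^j\le(\log n)^{12t}\qquad(0\le j\le t). \tag{11}
$$

Put $\alpha_{-1}=q_0=0$, and define
$$
d^j=X^\top(\alpha-\alpha_j),\qquad e=\hat\beta-\beta^{\rm rr},\qquad v_j=Y-q_j-\lambda\alpha_j .
$$
The vector $d^j-d^{j-1}$ is $j$-local, $e+d^t=\hat\beta-X^\top\alpha_t$ is $t$-local, and $v_j$ is $M_j$-measurable. Apply Lemma 11 to these choices, and work also on the event of Theorem 2.

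Since $A\succeq\frac K4I$, we have $\|d^j\|\le2\rho^j/\sqrt K$ and $\|\alpha_j-\alpha\|\le4\rho^j/K$ for $j\ge-1$. Moreover,
$$
Xd^{j-1}-v_j=(q_j-XX^\top\alpha_{j-1})+\lambda(\alpha_j-\alpha).
$$
The first term is a rounding error of norm at most $\eta$. So the right side has norm at most $5\rho^j/\kappa_0$, and $\|v_j\|\le7\rho^{j-1}$.

Put $\delta_j=\Lambda_j(d^j)$. Then $\delta_{-1}=1-\lambda\langle Y,\alpha\rangle\ge1-4/\kappa_0$, and
$$
\delta_j-\delta_{j-1}=\Lambda_j(d^j-d^{j-1})+(\Lambda_j-\Lambda_{j-1})(d^{j-1}).
$$
Bound the first term by Lemma 11(ii), and the second by parts (i) and (iii). This gives
$$
|\delta_j-\delta_{j-1}|\le CD_j\rho^j\big(\sqrt{b/K}+1/\kappa_0\big).
$$
By (11) and the hypothesis, with its constant large enough, we obtain $\delta_t\ge1/2$ and $D_t\|d^t\|\le1/4$.

Lemma 11 also gives
$$
|\Lambda_t(e+d^t)|\le D_t\|e\|+\tfrac14,\qquad |\Lambda_t(e)|\le\|Xe\|+2D_t(\|Xe\|+\|e\|).
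$$
Since $\delta_t=\Lambda_t(e+d^t)-\Lambda_t(e)$, we conclude that $\|Xe\|+\|e\|\ge1/(12D_t)$. By (1) and $\lambda\ge1$,
$$
L(\hat\beta)-L^*\ge1/(288D_t^2).
$$
Dividing by $L^*\le4/\kappa_0$ proves (3). The total failure probability is at most $0.04$. ∎

**Proof of Corollary 4.** Take $\lambda=1$ and the design $X'=(YY^\top+\sqrt KP)X$. In this proof $\alpha$, $\beta^{\rm rr}$ and $L^*$ refer to $X'$. Invertible row operations preserve leverage, and $\|X'\|^2\le K^2$. So Assumption 1 holds on the event of Lemma 6.

On that event $X'X'^\top\succeq\frac K4I$. Hence $L^*\le4/K$, $\|\alpha\|\le4/K\le1/4$ and $\|\alpha\|^2\le\frac4K\|\beta^{\rm rr}\|^2$. Since $L^*=\|\alpha\|^2+\|\beta^{\rm rr}\|^2$, we obtain
$$
L^*/2\le\|\beta^{\rm rr}\|^2\le4/K,\qquad 3/4\le\langle Y,X'\beta^{\rm rr}\rangle\le\|X'\beta^{\rm rr}\|\le1 .
$$
Part (a) now follows from Theorem 2.

For (b), note that $Y^\top X'=Y^\top X$ has norm at most $\sqrt K$. Therefore
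$$
|\langle Y,X'(\hat\beta-\beta^{\rm rr})\rangle|\le\min\{2e_{\rm coef},e_{\rm fit}\}.
$$
If either error is at most $1/4$, then $\langle Y,X\hat\beta\rangle\ge1/4$. Worker $k$ can compute $X'_k$ from $X_k$, so Lemma 12 applies. As $PX=PX'/\sqrt K$, it gives
$$
\frac14\le\frac D{\sqrt K}\big(2(1+e_{\rm coef})+(1+e_{\rm fit})\big),
$$
which proves (b). ∎

**Proof of Theorem 5.** Let $m=\lfloor n/2\rfloor$, $p=Km$, $Y=(1,0)\in\mathbb R^{1+n}$ and $\lambda=1/K$. One column of $X$ is $\sqrt K(1,v)$, where $v$ is uniform on the unit sphere. The others are independent and have the form $(0,g)$ with $g\sim\mathcal N(0,I/n)$.

Condition on the partition and on the protocol's randomness, and let worker 1 hold the special column. Let $W_k$ collect worker $k$'s vectors $g$. By Fact 1, with probability at least $0.99$, all $\|W_k\|\le2$ and $\sum_kW_kW_k^\top\succeq\frac K6I$. Give the special column the coefficient $1/\sqrt K$ and cancel $v$ using the other columns. This shows that $L^*\le7/K^2$.

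Now take $u=\lfloor n/4\rfloor$. For $k\ge2$, generate $W_k$ in three steps. Draw $G_k\sim\gamma'$. Draw a uniform orthonormal $m$-frame orthogonal to $G_k$. Multiply this frame by an independent copy of $(W_k^\top W_k)^{1/2}$. By rotation invariance and the polar decomposition, $W_k$ has the required law, and $G_k^\top W_k=0$.

The messages $m_2,\dots,m_K$ are independent of each other and of $v$. Let $\mu_k$ be the law of $G_k$ given $m_k$, with divergence $\Delta_k$ from $\gamma$. Then $\Delta_k\le\ln(2/\mathbb P(m_k))$. Entropies of independent messages add, so $\sum_k\mathbb E\Delta_k\le Cbn^2$.

Apply Lemma 7 to each $\mu_k$, with independent noise and $N=\lceil32(n/u)\ln K\rceil$. The threshold in (iii) is at most $1/K$, and $\nu\le C\log^4K$. Set $T_1=I$ and $Z_1=0$. Put $x_k=W_k\hat\beta_k$, omitting the special coefficient, and $\zeta=v+\sum_kZ_kv$. By Lemma 7(i),
$$
\langle x_k,\zeta\rangle=\langle x_k,T_kv\rangle+\Big\langle x_k,\sum_{l\ne k}Z_lv\Big\rangle .
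$$

Since $T_k$ is independent of $v$, Lemma 7(iii) gives $\mathbb E\sum_k\|T_kv\|^2\le Cb\log K$. Given worker 1's data and all messages, the variables attached to different workers are independent. Hence Lemma 7(ii) gives
$$
\mathbb E\sum_k\Big\langle\frac{x_k}{\|x_k\|},\sum_{l\ne k}Z_lv\Big\rangle^2\le\frac{K^2\nu}n\le\nu,\qquad\mathbb E\|\zeta-v\|^2\le K\nu,\qquad\mathbb E\langle v,\zeta-v\rangle^2\le\frac{K\nu}n .
$$
The last bound tends to zero as $n$ grows. Also $\|v+\sum_kx_k\|\le\sqrt2\|Y-X\hat\beta\|$. By Markov's inequality, with probability at least $0.9$ all the preceding events hold and
$$
\frac12\le\langle v,\zeta\rangle=\Big\langle v+\sum_kx_k,\zeta\Big\rangle-\sum_k\langle x_k,\zeta\rangle\le C\sqrt b\,\log^2K\,\big(\sqrt K\|Y-X\hat\beta\|+\|\hat\beta\|\big).
$$
The final bracket is at most $\sqrt{2KL(\hat\beta)}$. Thus $L(\hat\beta)\ge1/(CbK\log^4K)$. Dividing by $L^*\le7/K^2$ finishes the proof. ∎

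### SI.2.2 Upper bound

The next lemma follows the flatten-and-sample argument of Tropp (2011). Srinivasa et al. (2020) give related bounds for block-diagonal sketches. Let $\Pi=\operatorname{diag}(\Pi_1,\dots,\Pi_K)$ and $\hat X=X\Pi$.

**Lemma 13.** *Under (A2), with probability at least $0.99$,*
$$
(1-\rho/8)XX^\top\preceq\hat X\hat X^\top\preceq(1+\rho/8)XX^\top .
$$

*Proof.* If $s=\tau$, then $\Pi$ is orthogonal. Otherwise put $V_k=((XX^\top)^+)^{1/2}X_k$, so that $\|V_k\|_F^2\le8n/K$.

Apply Hoeffding's inequality to each entry of each $V_k\mathbf D_k\mathbf H$ and take a union bound. With probability at least $0.995$, all their columns have squared norm at most $Cn\log n/(K\tau)$. Condition on such signs. Then $\sum_kV_k\Pi_k\Pi_k^\top V_k^\top$ is a sum of $Ks$ independent positive semidefinite matrices, each of norm at most $Cn\log n/(Ks)$. Its mean is the identity on the column space of $X$. Fact 3 and the choice of $s$ finish the proof. ∎

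**Proof of Theorem 2.** Normalize to $\lambda=\|Y\|=1$ and work on the event of Lemma 13. Put $\sigma=\sqrt{L^*}=\|\alpha\|_A$. Then $(2\kappa)^{-1/2}\le\sigma\le1$, so $\eta\le\rho^t\sigma/50$.

Rounding gives $\|\tilde X-\hat X\|\le\eta$, and hence $\|\tilde X\tilde X^\top-\hat X\hat X^\top\|\le4\sqrt\kappa\,\eta\le\rho/8$. Therefore
$$
(1-\rho/4)A\preceq\tilde A\preceq(1+\rho/4)A .
$$

The iteration satisfies
$$
\alpha_j-\alpha=(I-\tilde A^{-1}A)(\alpha_{j-1}-\alpha)+\tilde A^{-1}(XX^\top\alpha_{j-1}-q_j).
$$
Suppose that $\|\alpha_{j-1}-\alpha\|_A\le\rho^{j-1}\sigma$. Then $\|\alpha_{j-1}\|\le2$, no clipping occurs, and $\|XX^\top\alpha_{j-1}-q_j\|\le\eta$. It follows that
$$
\|\alpha_j-\alpha\|_A\le\tfrac12\rho^j\sigma+2\eta\le\rho^j\sigma .
$$
This proves the first claim by induction. The bounds for the dual output follow from $\|X^\top v\|\le\|v\|_A$ and (1).

For the lifted output, put $d=\alpha_t-\alpha_{t-1}$. Both $\|d\|$ and $\|\tilde X^\top d\|$ are at most $\|d\|_{\tilde A}\le2\rho^{t-1}\sigma$. Hence $X\hat\beta^{\rm lift}=XX^\top\alpha_{t-1}+\hat X\tilde X^\top d$ lies within $3\eta$ of
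$$
q_t+(\tilde A-I)d=Y-\alpha_t .
$$
Since $X\beta^{\rm rr}=Y-\alpha$, the error in the fit is at most $2\rho^t\sigma$.

If $s<\tau$, then $\|\Pi\|^2=\tau/s\le2K\rho^2$, and
$$
\|\hat\beta^{\rm lift}-\beta^{\rm rr}\|\le\big(1+2\sqrt{\tau/s}\big)\rho^{t-1}\sigma\le3\sqrt{2K}\,\rho^t\sigma .
$$
If $s=\tau$, then $\hat\beta^{\rm lift}=X^\top\alpha_t+\Pi(\tilde X-\hat X)^\top d$, whose error is at most $2\rho^t\sigma$. In both cases, (1) bounds the excess by $(4+18K)\rho^{2t}L^*\le22K\rho^{2t}L^*$. ∎

## SI.3 Supporting results

**Fact 1** (Davidson and Szarek, 2001). Let $W$ be an $n\times m$ standard Gaussian matrix with $m\le n$, and let $x>0$. With probability at least $1-2e^{-x^2/2}$, all its singular values lie within $\sqrt m+x$ of $\sqrt n$.

**Fact 2** (Donsker–Varadhan inequality). For probability measures $\mu,\gamma$ and any $\mu$-integrable function $\varphi$,
$$
\mathrm{KL}(\mu\|\gamma)\ge\mathbb E_\mu\varphi-\ln\mathbb E_\gamma e^\varphi .
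$$

**Fact 3** (Matrix Chernoff; Tropp, 2012). Let $W_i$ be independent positive semidefinite matrices of dimension at most $n$, with $\|W_i\|\le R$ and $\sum_i\mathbb EW_i=I$. For $0<\delta<1$,
$$
\mathbb P\Big(\Big\|\sum_iW_i-I\Big\|>\delta\Big)\le2n\,e^{-\delta^2/(3R)} .
$$
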